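\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The slow Floquet modes of a periodically driven integrate-and-fire neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
Aalto, Reimann and Saksman showed that a perfect integrate-and-fire neuron with $K$ states, driven by periodic excitatory and inhibitory Poisson inputs, approaches a periodic distribution exponentially fast. We determine how slow this approach can be. Let $\lambda_m$ be the decay rate, per incoming spike, of the $m$th slowest Floquet mode, so that $\lambda_1=0$. Constant inputs give $\lambda_2\ge K^{-2}$. In contrast, the infimum of $\lambda_2$ over periodic inputs is exponentially small in $K$.

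Our main result concerns the higher modes. If $m\to\infty$ and $m^2\log K=o(K)$, the infimum of $\lambda_m$ over all periodic inputs equals
$$
\exp\left(-\Big(\frac{\sqrt2-1}{8}+o(1)\Big)\frac{K}{m^2}\right).
$$
The constant is attained by a square wave that makes the neuron fire once in every $m$ periods. The matching lower bound holds for every period and every wave form.

\section{Introduction}

In \cite{ARS} an integrating neuron of the auditory pathway is modeled by a Markov chain with $K$ states. Excitation moves it towards the threshold, and inhibition moves it towards a floor. For periodic stimuli, Section 5 and Appendix 2 of that paper establish a unique periodic distribution that attracts all others at an exponential rate. The proof bounds a Dobrushin coefficient and leaves the size of the rate open. This size matters, because it tells us when the periodic solution may be used in place of the actual output of the neuron.

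For constant stimuli the relaxation time is at most $K^2$ incoming spikes. We show that no polynomial bound holds for periodic stimuli. When excitation and inhibition alternate, the neuron can lock to every second period. It then remembers for an exponentially long time whether it fires in the even or in the odd periods. In the same way it can remember one of $m$ phases.

The larger part of the paper shows that, for large $m$, this mechanism cannot be improved. A pulse of inhibition removes accumulated timing errors by pressing the neuron against the floor. But the pulse is itself random, and so is the excitation that has to compensate for it. The best balance between these two effects gives the constant $(\sqrt2-1)/8$. A general stimulus may spread its corrections unevenly, make only partial corrections, or postpone them. All of these possibilities are covered by one inequality, Lemma \ref{lem:step}.

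We identify the constant only in the limit of large $m$. For fixed $m$, including $m=2$, we prove that the optimal rate is exponentially small in $K$, but our two bounds have different constants.

\section{Periodically driven neurons and Markov chains}

Mode locking of deterministic integrate-and-fire neurons is classical \cite{KHR,Brette}. Integrators that have a floor instead of a leak were studied by Fusi and Mattia \cite{FM}. With noise, a locked neuron occasionally passes from one attractor to another, as in the simulations of \cite{TFS}. Baxendale and Mayberry \cite{BM} describe the small noise limit of the spectrum of the firing phase chain for a fixed forcing. Here the noise is generated by the stimulus itself, and we optimize over the stimulus.

The closest result on the Markov chain side is due to Oberreiter, Seifert and Barato \cite{OSB}. They obtain subharmonic oscillations of arbitrarily long life on a ring of $K$ states, with periods up to $K-1$. Their protocol controls each edge separately and uses diverging ratios between the rates. The neuron has only two controls, and each acts on all the states at once. Our lower bound shows that modes with superpolynomial lifetime then number only $o(\sqrt K)$.

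It is known that alternating between ergodic kernels can slow down or destroy the loss of memory; see Saloff-Coste and Z\'u\~niga \cite{SZ}. We know of no earlier estimate of the dependence on $K$ of the Floquet spectrum of the chain in \cite{ARS}.

Several tools are borrowed. Antisymmetric functions of independent copies of a chain go back to Karlin and McGregor \cite{KM}, and bounded martingales were applied to inhomogeneous chains by Blackwell \cite{Bl}. The change of measure is the usual one from large deviation theory \cite{FW}. Blaschke products are a standard device for locating eigenvalues of non-normal matrices; see Szehr \cite{Sz} and the references there.

\section{The integrate-and-fire neuron: slow modes}

\subsection{The model}

The states are $0,1,\dots,K-1$, where $K\ge2$. Our state $x$ is the state $K-x$ of \cite{ARS}. Excitatory and inhibitory inputs arrive as independent Poisson processes with densities $s_+(t)$ and $s_-(t)$. An excitatory input sends $x$ to $x+1$, except that it sends $K-1$ to $0$ and makes the neuron emit a spike. An inhibitory input sends $x$ to $x-1$ and is ignored at $0$. From now on the word \emph{spike} refers to the output.

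A \emph{periodic stimulus} is a pair of non-negative, locally integrable, $1$-periodic densities with
$$
\Lambda=\int_0^1(s_++s_-)\,dt>0 .
$$
Let $\Phi$ be the transition matrix over one period. Its eigenvalues $\mu_1=1,\mu_2,\dots,\mu_K$, listed with multiplicity and by decreasing modulus, are the Floquet multipliers. We put
$$
\lambda_m=-\frac{\log|\mu_m|}{\Lambda},\qquad
\lambda_m^*(K)=\inf\{\lambda_m:\ (s_+,s_-)\text{ a periodic stimulus}\}.
$$
Thus $\lambda_2$ is the rate of convergence in the theorem of \cite{ARS}, measured per input. The multipliers depend continuously on the densities in $L^1(0,1)$. Hence the infimum does not change if we admit only smooth positive densities.

\subsection{The periodic case}

Throughout the paper
$$
\Gamma=1+\sqrt2,\qquad \kappa=\frac1{8\Gamma}=\frac{\sqrt2-1}{8},\qquad d=\frac K{2m}.
$$

\begin{theorem}\label{thm:main}
{\rm(i)} There is an absolute constant $C$ such that, for $2\le m\le\sqrt K$,
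$$
\lambda_m^*(K)\le CK^5\exp\Big(-\big(1-\tfrac1m\big)\frac{\kappa K}{m^2}\Big).
$$
{\rm(ii)} For every $\eps>0$ there are $m_0$ and $C$ such that, for $m_0\le m\le\sqrt K$, every periodic stimulus satisfies
$$
\lambda_m\ge K^{-C}\exp\Big(-(1+\eps)\frac{\kappa K}{m^2}\Big).
$$
In particular, $-\log\lambda_m^*(K)\sim\kappa K/m^2$ if $m\to\infty$ and $m^2\log K=o(K)$.
\end{theorem}

Part (i) is proved in Appendix 1 and part (ii) in Appendix 2. The theorem tells us how many long-lived modes the neuron can have.

\begin{cor}
Let $K\to\infty$, and let $\Theta=\Theta(K)$ satisfy $\log K=o(\log\Theta)$ and $\log\Theta=o(K)$. The largest number of indices $j$ with $\lambda_j\le1/\Theta$ that a periodic stimulus can produce is
$$
(1+o(1))\sqrt{\kappa K/\log\Theta}.
$$
\end{cor}

To see this, apply the theorem with $m=\lfloor(1\pm\eta)\sqrt{\kappa K/\log\Theta}\rfloor$ for small fixed $\eta>0$.

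\begin{cor}\label{cor:gap}
For $K\ge4$ and an absolute constant $C$,
$$
\frac{\e^{-2K}}{2K}\le\lambda_2^*(K)\le CK^5\e^{-K/160}.
$$
\end{cor}

The upper bound is the case $m=2$ of Theorem \ref{thm:main}(i). For the lower bound, take a time interval in which the expected number of inputs is $2K$. One of the two kinds of input has mean at least $K$ there. Any state can be sent to $0$ by a suitable number $j\le K$ of inputs of this kind and none of the other kind. This event has probability at least $\e^{-2K}K^j/j!\ge\e^{-2K}$. The Dobrushin coefficient over the interval is therefore at most $1-\e^{-2K}$, which gives the bound.

\subsection{A square wave}

Put $I=\sqrt2\,d$ and $\Delta=(K-(\sqrt2-1)d)/m$, and consider the stimulus
\begin{equation}\label{eq:wave}
(s_+,s_-)=\big(2(I+\Delta),\,0\big)\ \text{ on }[0,\tfrac12),\qquad
(s_+,s_-)=(0,\,2I)\ \text{ on }[\tfrac12,1).
\end{equation}
Period number $j$ is the interval $[j-1,j)$.

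\begin{theorem}\label{thm:wave}
Let $2\le m\le\sqrt K$, and put $q=(1-\frac1m)\kappa K/m^2$ and $\delta=C_0K\e^{-q}$, where $C_0$ is a suitable absolute constant. Start the neuron in state $0$ at time $0$ and drive it by \eqref{eq:wave}. For every $n$, with probability at least $1-n\delta$, the $k$th spike falls in period $km$ for all $k\le n$. Moreover, every $m$th root of unity lies within distance $22K^3\delta$ of a Floquet multiplier.
\end{theorem}

The parameters balance three ways of losing the phase. A spike comes one period late after a fluctuation of size $d$, and one period early after a fluctuation of about the same size. It also comes early after a fluctuation of about $\sqrt2\,d$ that is spread over two interspike intervals. The variance per interspike interval is about $\Gamma K$, so all three events have exponent close to $d^2/(2\Gamma K)=\kappa K/m^2$.

\subsection{Constant stimuli}

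For comparison we show that constant densities give $\lambda_2\ge K^{-2}$. The same bound follows for densities with a constant ratio, by a change of time.

Normalize $s_++s_-=1$. If $s_+=0$, the eigenvalues of the generator are $0$ and $-1$. Otherwise the stationary law is $\pi(x)\propto\sum_{j=0}^{K-1-x}(s_-/s_+)^j$, which is non-increasing in $x$. Let $f$ be an eigenfunction of the generator with eigenvalue $-\nu\ne0$, and put $\mathcal E=\sum_{x\ge1}\pi(x)|f(x)-f(x-1)|^2$. Dropping the reset transition from the Dirichlet form gives ${\rm Re}\,\nu\,\|f\|_\pi^2\ge\mathcal E/2$. Since $f$ has mean zero and $\pi$ is non-increasing, Cauchy--Schwarz gives
$$
\|f\|^2_\pi\le\sum_x\pi(x)|f(x)-f(0)|^2\le\tfrac12K^2\mathcal E .
$$
Hence ${\rm Re}\,\nu\ge K^{-2}$.

\section{Proofs for the theorems}

We use $\int_0^t(s_++s_-)$ as the new time. Then $s_++s_-=1$, the period is $\Lambda$, and the inputs form a Poisson process of rate one. We write $P_{t,t'}$ for the transition matrices, whose rows are probability vectors.

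Let $W_t$ be the number of excitatory inputs minus the number of inhibitory inputs up to time $t$. The dynamics has the following description.
\begin{quote}
\emph{Firing rule.} After a spike at time $t$, the next spike occurs at the first time $t'$ with $W_{t'}-\min_{[t,t']}W=K$.
\end{quote}

\section*{Appendix 1}

Here we prove Theorem \ref{thm:wave} and Theorem \ref{thm:main}(i).

\subsection*{Locking}

The martingale $Z=W-EW$ has jumps of size one and variance one per unit time. Bernstein's maximal inequality for it states that, for a stopping time $t$,
\begin{equation}\label{eq:bern}
P\Big(\sup_{0\le t'\le T}\pm(Z_{t+t'}-Z_t)\ge x\Big)\le\exp\Big(-\frac{x^2}{2T+2x/3}\Big).
\end{equation}
Call the end of the excitatory part of period $j$ \emph{peak $j$}. The mean of $W$ is $j\Delta+I$ at peak $j$ and $j\Delta$ at the end of period $j$. Also $m\Lambda=m(\Delta+2I)\le\Gamma K$. Suppose that the first $k-1$ spikes are on time and the $k$th is not.

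If it is late, then $W$ gains less than $K$ between the end of period $(k-1)m$ and peak $km$. The expected gain is $m\Delta+I=K+d$. So $Z$ drops by at least $d$ in a time at most $\Gamma K$.

If it is early, it occurs at a time $t'$ not after peak $km-1$. Let $t$ be the time of the last ignored inhibitory input before $t'$, or $t=0$ if there is none. Let $j<k$ be the number of spikes before $t$, and put $\nu=k-j$. Then $W_{t'}-W_t=\nu K$. If $j\ge1$, the time $t$ comes after peak $jm$, because spike $j$ was on time. The mean of $W$ therefore increases between $t$ and $t'$ by at most
$$
(\nu m-1)\Delta+I=\nu K-a_\nu d+\frac{(\sqrt2-1)d}{m},\qquad a_\nu=1+(\nu-1)(\sqrt2-1).
$$
So $Z$ gains at least $(1-0.42/m)a_\nu d$ inside a fixed window of length at most $\nu\Gamma K$, starting from an input time or from $0$.

For integers $\nu\ge1$ we have $a_\nu\le\nu$ and $a_\nu^2/\nu\ge\max(1,\nu/6)$. With $x=(1-0.42/m)a_\nu d$ and $T=\nu\Gamma K$, the exponent in \eqref{eq:bern} is at least
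$$
\Big(1-\frac{0.84}m\Big)\Big(1-\frac{0.07}m\Big)\frac{a_\nu^2}{\nu}\,\frac{d^2}{2\Gamma K}\ge q\max(1,\nu/6).
$$
The case $\nu=1$ also bounds the probability of a late spike. We sum over the input times in the window and over $\nu$. As $q\ge\kappa/2$, the probability that spike $k$ is the first one to fail is at most
$$
\e^{-q}+\sum_{\nu\ge1}(1+\nu\Gamma K)\e^{-q\max(1,\nu/6)}\le C_0K\e^{-q}=\delta .
$$
This proves the first statement of Theorem \ref{thm:wave}.

\subsection*{The multipliers}

Let $b_j$ be the probability of at least one spike in period $j$. We have just shown that
\begin{equation}\label{eq:bj}
|b_j-\one_{\{m\mid j\}}|\le j\delta .
\end{equation}
Also $b_j=(\Phi^{j-1}g)(0)$, where $g(x)$ is the probability of a spike in a period that begins in state $x$.

Let $\zeta^m=1$ and $\eta=\min_i|\zeta-\mu_i|\le2$. We may assume $\eta>0$. Put $\varrho=1-\eta/(4K)\ge3/4$ and
$$
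F(z)=\prod_{i=1}^K\frac{\varrho(z-\mu_i)}{1-\varrho^2\bar\mu_iz}=\sum_{j\ge0}F_jz^j .
$$
Then $F(z)=\mathcal B(\varrho z)$ for a Blaschke product $\mathcal B$ of degree $K$. The mean of $|\mathcal B'|$ on the unit circle is $K$, so $j|F_j|\le K\varrho^j$. Together with $|F_0|\le1$ this gives $\sum_j(j+1)|F_j|\le8K^2/\eta$.

Next, $1-\varrho^2\le\eta/(2K)$ and $1-\varrho^2|\mu_i|^2\le\frac94|\zeta-\mu_i|$. Therefore
$$
|F(\zeta)|^{-2}=\prod_{i=1}^K\Big(1+\frac{(1-\varrho^2)(1-\varrho^2|\mu_i|^2)}{\varrho^2|\zeta-\mu_i|^2}\Big)\le\Big(1+\frac2K\Big)^K\le\e^2 .
$$
By the Cayley--Hamilton theorem $F(\Phi)=0$, so $\sum_jF_jb_{j+l}=0$ for $l=1,\dots,m$. Multiply by $\zeta^{-l}$, sum over $l$, and use \eqref{eq:bj}. The result is
$$
\e^{-1}\le|F(\zeta)|\le m^2\delta\sum_j(j+1)|F_j|\le\frac{8K^3\delta}\eta .
$$
Thus $\eta\le\eta_0:=22K^3\delta$, and Theorem \ref{thm:wave} is proved.

If $\eta_0\le1/m$, different roots of unity give different multipliers. Then $|\mu_m|\ge1-\eta_0$, and $\lambda_m\le2\eta_0$ because $\Lambda\ge1$. If $\eta_0>1/m$, we use Liouville's formula, which gives $\sum_j\lambda_j\le K$ and hence $\lambda_m\le2\le2m\eta_0$. This proves Theorem \ref{thm:main}(i).

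\section*{Appendix 2}

In this appendix we prove Theorem \ref{thm:main}(ii). We first reduce it to showing that two of any $m$ states can reach a common state. If this fails, there is an input path along which $m$ neurons stay apart, even when they are slightly delayed or advanced. Keeping them apart requires inhibition, and inhibition takes time. A longer time permits larger perturbations, and this will lead to a contradiction.

\subsection*{A Dobrushin bound for the $m$th mode}

\begin{lemma}\label{lem:dob}
Let $H>0$ and $0<\omega\le1$. Suppose that for every $t$, any $m$ distinct states include two states $x,x'$ such that
$$
\min\{P_{t,t+H}(x,z),\,P_{t,t+H}(x',z)\}\ge\omega\quad\text{for some state }z .
$$
Then $\lambda_m\ge\omega/(13m^2KH)$.
\end{lemma}

\begin{proof}
Put $n=\lceil8mK/\omega\rceil$. Run $m$ independent copies of the chain from arbitrary states at time $t$, and let $X^i_k$ be the state of copy $i$ at time $t+kH$. The vectors
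$$
V^i_k=P_{t+kH,\,t+nH}(X^i_k,\cdot),\qquad 0\le k\le n,
$$
form martingales in the Euclidean unit ball. Let $\rho_k=\min_{i\ne j}\|V^i_k-V^j_k\|_2$.

Condition on the first $k$ steps, and suppose $\rho_k>0$. By hypothesis there are $i\ne j$ and a vector $V$ such that each of $V^i_{k+1}$ and $V^j_{k+1}$ equals $V$ with probability at least $\omega$. The conditional expectation of $\sum_i\|V^i_{k+1}-V^i_k\|_2^2$ is therefore at least $\omega\rho_k^2/2$. Martingale increments are orthogonal, so $\frac\omega2\sum_{k<n}E\rho_k^2\le m$. Hence $E\rho_k^2\le1/(4K)$ for some $k$.

Let $g$ be an antisymmetric function of $m$ states with $|g|\le1$. The conditional expectation of $g(X^1_n,\dots,X^m_n)$ after $k$ steps is an alternating multilinear form in $V^1_k,\dots,V^m_k$. Replacing $V^i_k$ by $V^i_k-V^j_k$ bounds its modulus by $\sqrt K\rho_k$. Thus $P_{t,t+nH}^{\otimes m}$ has norm at most $1/2$ on antisymmetric functions with the supremum norm, for every $t$.

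On this space $\Phi^{\otimes m}$ has spectral radius $|\mu_1\cdots\mu_m|$. It follows that $m\lambda_m\ge\lambda_1+\dots+\lambda_m\ge(\log2)/(nH)$, and $n\le9mK/\omega$.
\end{proof}

Fix $0<\eps<1$ and put
$$
N=\lceil200/\eps\rceil,\qquad H=100(N+2)K,\qquad Q=(1+\eps)\frac{\kappa K}{m^2}.
$$
Theorem \ref{thm:main}(ii) follows from Lemma \ref{lem:dob} and the next proposition, applied to all time shifts of the stimulus, after renaming $\eps$.

\begin{prop}\label{prop:overlap}
There are $m_0$ and $C$, depending only on $\eps$, with the following property. Let $m_0\le m\le\sqrt K$, and let $s_\pm\ge0$ be any measurable densities with $s_++s_-=1$. Then any $m$ distinct states include two states $x,x'$ such that, for some $z$,
$$
\min\{P_{0,H}(x,z),\,P_{0,H}(x',z)\}\ge K^{-C}\e^{-(1+\eps)^2Q}.
$$
\end{prop}

Assume from now on that the conclusion fails for the states $x_1>\dots>x_m$. The neuron started at $x_i$ is called neuron $i$. The symbol $o(\cdot)$ refers to $m\to\infty$ with $\eps$ fixed, uniformly in $K\ge m^2$, in the stimulus and in the states.

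\subsection*{Freezing the input}

A \emph{plan} consists of at most $N+1$ non-overlapping intervals $J\subset[0,H]$, each of length at least $K/2$, together with amounts $\xi_J\ge0$ that satisfy
$$
\sum_J\frac{\xi_J^2}{|J|}\le2Q .
$$

\begin{lemma}\label{lem:freeze}
If $C$ and $m$ are large enough, there are a path $W$ on $[0,H]$ and, for every plan, two non-decreasing integer valued paths $A,A'$ starting at $0$, with the following properties.
\begin{enumerate}
\item The number of jumps of $W$ in $[0,t]$ is within $K^{2/3}$ of $t$, for all $t\le H$.
\item Both $A$ and $A'$ increase by at least $\xi_J$ on each interval $J$ of the plan. They vanish for the empty plan.
\item The paths $W-A$ and $W+A'$ have jumps $\pm1$. Call a neuron \emph{delayed} if it is driven by $W-A$, and \emph{advanced} if it is driven by $W+A'$. For $i\ne j$ and any two plans, the delayed neuron $i$ and the advanced neuron $j$ never occupy the same state. They also never receive inputs of opposite kinds at the same time.
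\end{enumerate}
\end{lemma}

\begin{proof}
Shrink each interval so that its endpoints are integers, and round each amount up to an integer. Since $\xi_J=O(K/m)$, this leaves $K^{O(1)}$ rounded plans, and it suffices to treat these. Here and in the rest of this proof, constants depend on $\eps$.

For a rounded plan put $\theta(t)=(\xi_J+(K/m)^{2/3})/|J|$ on $J$, and $\theta=0$ elsewhere. Then $\theta=O(1/m)$ and $\int\theta^2\le(2+o(1))Q$.

Let $W$ be the random input. To delay it, delete each excitatory input with probability $\theta(t)$ and add inhibitory inputs at the rate $\theta s_-$. To advance it, delete each inhibitory input with probability $\theta(t)$ and add excitatory inputs at the rate $\theta s_+$. Do all this independently for the different plans. The resulting paths are $W-A$ and $W+A'$, where $A$ and $A'$ are Poisson processes with density $\theta$. Almost surely the two paths never jump in opposite directions.

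Property 1 holds with probability $1-o(1)$ by Kolmogorov's inequality. Property 2 fails for a given interval with probability at most $\exp(-c_1(K/m)^{1/3})\le\exp(-c_1K^{1/6})$, for some $c_1>0$.

The delayed input has densities $(1-\theta)s_+$ and $(1+\theta)s_-$. For the advanced input the signs are reversed. In either case let $\tilde P$ be the law of the input, and $R$ its density with respect to the original law $P$. The exponential formula for Poisson processes gives
$$
\log E R^{1+\eps}=(1+o(1))\frac{\eps(1+\eps)}2\int\theta^2\le\eps(1+\eps)^2Q .
$$
By H\"older's inequality, every event $\mathcal A$ satisfies
\begin{equation}\label{eq:holder}
P(\mathcal A)\ge\tilde P(\mathcal A)^{1+1/\eps}\,\e^{-(1+\eps)^2Q}.
\end{equation}

Let $\pi$ be the probability that a given delayed neuron $i$ and a given advanced neuron $j$ meet. After they meet, with probability at least $\e^{-3}$ neither receives an input before the next integer time. So there are an integer $t\le H$ and a state that both occupy at time $t$ with probability at least $\pi/(\e^3KH)$. From that state, the original chain reaches some state $z$ at time $H$ with probability at least $1/K$. By \eqref{eq:holder} and our assumption on $x_1,\dots,x_m$,
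$$
K^{-1}\Big(\frac{\pi}{\e^3KH}\Big)^{1+1/\eps}\le K^{-C}.
$$
Choosing $C$ large makes $\pi$ smaller than any prescribed power of $1/K$. A union bound over neurons and rounded plans completes the proof.
\end{proof}

We fix these paths. The rest of the argument is deterministic.

\subsection*{Firing levels}

Extend $W$ by $W_t=\lfloor t\rfloor$ for $t\le0$ and by $W_t=W_H+\lfloor t-H\rfloor$ for $t\ge H$. Keep $A$ and $A'$ constant outside $[0,H]$. After time $H$ all neurons move in parallel, so they still do not meet. We may regard neuron $i$ as having fired at time $-x_i$. Give this spike the number $i-m$, and give its later spikes the numbers $i,\ i+m,\ i+2m,\dots$

Consider the state of a neuron plus $K$ times the number of its spikes after time $0$. For a delayed and an advanced neuron with different labels, the difference of these quantities moves by unit steps and avoids the multiples of $K$. Consequently, for any two plans,
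\begin{equation}\label{eq:order}
\text{the delayed spike $n$ comes strictly before the advanced spike $n+1$.}
\end{equation}
In particular the times $t_n$ of the unperturbed spikes are strictly increasing, and $t_0\le0<t_1$. We call $[t_n,t_{n+m}]$ a \emph{lap}. Put
$$
h_n=W_{t_n},\qquad l_n=\min_{[t_n,t_{n+m}]}W,\qquad u_n=h_n-l_n .
$$
The firing rule gives
\begin{equation}\label{eq:levels}
h_{n+m}=l_n+K=h_n+K-u_n .
\end{equation}
The minimum $l_n$ is attained only before $t_{n+1}$, since otherwise $t_{n+1+m}\le t_{n+m}$. It follows that $l_n$ is strictly increasing and that $l_n=\min_{t\ge t_n}W_t$. It also follows that $W<h_{n+m}$ on $[t_{n+m-1},t_{n+m})$. Hence $h_n$ is strictly increasing, and $t_n$ is the first time at which $W$ reaches $h_n$.

For real $x$ define
$$
\tau(x)=\inf\{t:W_t\ge x\},\qquad G(x)=\min\Big\{x,\ \min_{t\ge\tau(x)}W_t\Big\}.
$$
The map $G$ is non-decreasing and left continuous. It satisfies $G(x)\le x$ and $G(h_n)=l_n$. We call a level $x$ \emph{free} if $G(x)=x$. The free levels form a union of intervals $(j-1,j]$ with integer $j$.

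Fix a neuron $i$ and write $n_k=i+km$. A plan is \emph{suited} to this neuron if its intervals can be labeled by distinct integers $k\ge0$ so that
$$
J_k\subset[t_{n_k-m+1},\,t_{n_k-1}].
$$
Let $\xi_k$ be the amount on $J_k$, with $\xi_k=0$ for unused labels. The \emph{late levels} $y^+_k$ and the \emph{early levels} $y_k^-$ of the plan are defined by
$$
y^\pm_{-1}=h_{i-m},\qquad y^\pm_k=G(y^\pm_{k-1})+K\pm\xi_k .
$$
We say that $y_k^\pm$ belongs to spike $n_k$. By monotonicity, $y_k^-\le h_{n_k}\le y^+_k$.

\begin{lemma}\label{lem:levels}
Let $n\ge1$. Every late level of spike $n$ is smaller than every early level of spike $n+1$. In particular it is smaller than $h_{n+1}$. Every early level of spike $n$ is larger than $h_{n-1}$.
\end{lemma}

\begin{proof}
Let $n=n_k$. We show by induction on $k$ that the delayed spike $n$ comes no earlier than $\tau(y^+_k)$, and that the advanced spike $n$ comes no later than $\tau(y_k^-)$. Both statements are clear for $k=-1$. The lemma then follows from \eqref{eq:order}.

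Put $x=\min\{y_k^+,h_{n+1}\}$, and suppose that the delayed spike $n$ comes at a time $t'<\tau(x)$. Then $W-A$ gains $K$ on some interval $(t,t']$ with $t\ge\tau(y^+_{k-1})$. We have $W_t\ge G(y^+_{k-1})\ge l_{n-m}$. Hence $W_{t'}\ge h_n$, and so $t'\ge t_n$. We also have $W_t<h_{n+1}-K=l_{n-m+1}$, and so $t<t_{n-m+1}$. Thus $A$ gains at least $\xi_k$ on $(t,t']$. This gives $W_{t'}\ge y_k^+$, contradicting $t'<\tau(x)$. So the spike comes no earlier than $\tau(x)$. By \eqref{eq:order} it precedes $t_{n+1}$, which forces $x=y_k^+$.

Now put $x=\max\{y_k^-,h_{n-1}\}$ and $t'=\tau(x)\ge t_{n-1}$. Let $t$ be a time at which $W$ attains its minimum over $[\tau(y^-_{k-1}),\infty)$. Then $W_t<G(y^-_{k-1})+1$. Also $W_t\le l_{n-m}$, so $t<t_{n-m+1}$. Hence $W+A'$ gains more than $K-1$ on $(t,t']$, that is, at least $K$. The advanced spike $n-m$ has occurred by time $t$, so the advanced spike $n$ occurs by time $t'$. By \eqref{eq:order} it comes after $t_{n-1}$, which forces $x=y_k^-$.
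\end{proof}

As a first application we bound the length of a lap. Let $m'=\lceil m/2\rceil$ and $n\ge0$. Suppose that $[t_n,t_{n+m'}]\cap[0,H]$ contains an interval $J$ of length $40K$. The plan with this single interval and the amount $\sqrt{80QK}>2.03K/m$ produces a late level for each spike $j$ with $n+m'<j<n+m$. Lemma \ref{lem:levels} then gives $h_{j+1}-h_j>2.03K/m$ for at least $(m-3)/2$ values of $j$. For large $m$ this contradicts $h_{n+m}-h_n\le K$.

Therefore $t_{(N+2)m}<H$. Since a lap contains at least $K$ inputs, we obtain
\begin{equation}\label{eq:lap}
(1-o(1))K\le t_{n+m}-t_n\le80K\qquad\text{for }1\le n\le(N+1)m .
\end{equation}

\subsection*{The inhibition needed by one neuron}

Fix neuron $i$ and intervals $J_k\subset[t_{n_k-m+1},t_{n_k-1}]$ of length at least $K/2$, for $1\le k\le N+1$. Put $\sigma_k=\sqrt{2Q|J_k|}$. For $0\le s\le1$ consider the plans with amounts $\xi_k=\sigma_ke_k$, where $e_k\ge0$ and $\sum e_k^2\le s^2$. Over these plans let
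$$
\alpha_k(s)=\inf y_k^-,\qquad\beta_k(s)=\sup y_k^+ .
$$
With $c=1/\sqrt2$ we define two widths,
$$
w_k=\beta_k(1)-\alpha_k(1),\qquad v_k=\beta_k(c)-\alpha_k(c).
$$
Clearly $0\le v_k\le w_k$ and $w_k\ge2\sigma_k$. Let $D_n$ be the number of inhibitory inputs in $(t_n,t_{n+1})$.

The next lemma says that a lap needs much inhibition, unless the widths are large or growing. The width $v_k$ keeps account of corrections that have been postponed.

\begin{lemma}\label{lem:step}
Let $1\le k\le N$, and write $a=\sigma_k$ and $b=\sigma_{k+1}$. Then
$$
D_{n_k}+w_{k+1}+v_{k+1}-v_k\ \ge\ (1-c)a+(1+3c)b-\tfrac14\one_{\{a<b\}}(w_{k+1}-2a).
$$
\end{lemma}

\begin{proof}
Let $n=n_k$. Measure the levels of spike $n$ from $h_n$, and those of spike $n+m$ from $h_n+K$. In these coordinates write $\alpha,\beta$ for $\alpha_k,\beta_k$ and $\alpha',\beta'$ for $\alpha_{k+1},\beta_{k+1}$. Put $D=D_n$, $u=u_n$, $w'=w_{k+1}$ and $r=\sqrt{a^2+b^2}$. We use four facts, in which $0\le s\le s'\le1$.
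\begin{enumerate}
\item[(a)] We have $\beta(s')\ge\beta(s)+a(s'-s)$, $\beta(s)\ge as$ and $\alpha(s)\le-as$. Likewise $\beta'(s)\ge bs-u$ and $\alpha'(s)\le-bs-u$.
\item[(b)] We have $\alpha'(s')\le\alpha(s)-b\sqrt{s'^2-s^2}$, and hence $\alpha'(s)\le-rs$.
\item[(c)] If $x\le\beta(s)$ is free, then $\beta'(s')\ge x+b\sqrt{s'^2-s^2}$.
\item[(d)] $D-u$ is at least the measure of the non-free levels in $(0,\beta(1))$.
\end{enumerate}
For (a), increase the last coordinate of $e$ and use the triangle inequality. For (b) and (c), take $e_{k+1}=\sqrt{s'^2-s^2}$. Then (b) follows from $G(x)\le x$, and (c) from the monotonicity and left continuity of $G$.

For (d), return for a moment to the original coordinates, and let $x\in(h_n,\beta_k(1))$ be non-free. Some late level of spike $n+m$ is at least $G(x)+K$, so Lemma \ref{lem:levels} gives $G(x)<l_{n+1}$. Hence $W$ crosses $x$ downwards during $(t_n,t_{n+1})$. It also crosses all levels in $(l_n,h_n)$ downwards during this time. Each inhibitory input crosses an interval of length one, which proves (d).

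Put $f=\beta(c)$, $f'=\beta'(c)$ and $p=\beta'(1)$. By (a) and (b),
$$
\alpha(c)-\alpha'(1)\ge cb,\qquad-\alpha'(c)\ge\max\{cb+u,\,cr\}.
$$
So the left side of the lemma is at least $Y+2cb$, where
$$
Y=D+p+f'-f+\max\{u,\,c(r-b)\}.
$$
It remains to prove
\begin{equation}\label{eq:goal}
Y\ge(1-c)a+(1+c)b-\tfrac14\one_{\{a<b\}}(w'-2a).
\end{equation}

\emph{Case 1: no level in $[0,f]$ is free.} Let $s\in[c,1]$ be maximal such that $(0,f+a(s-c))$ contains no free level. By (a) and (d), $D\ge u+f+a(s-c)$. Since $f'\ge cb-u$, we get
$$
Y\ge a(s-c)+p+cb+\max\{u,\,c(r-b)\}.
$$
With $p\ge b-u$ this gives
$$
Y\ge Y_1(s):=a(s-c)+(1+c)b .
$$
If $s=1$, this proves \eqref{eq:goal}, because $w'\ge2b$. If $s<1$, there are free levels at or arbitrarily close above $f+a(s-c)$. Then (a), (c) and $f\ge ca$ give $p\ge as+b\sqrt{1-s^2}$, and so
$$
Y\ge Y_2(s):=a(2s-c)+b\sqrt{1-s^2}+cr .
$$
Both $Y_1$ and $Y_2$ are concave, so it is enough to check $s=c$ and $s=1$.

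If $a\ge b$, then $cr\ge b$. Hence $Y_2(c)\ge ca+(1+c)b$ and $Y_2(1)\ge(2-c)a+b$. Both are at least $(1-c)a+(1+c)b$.

If $a<b$, then by $w'\ge2b$ it suffices to prove $Y\ge(\frac32-c)a+(\frac12+c)b$. The average $\frac12(Y_1+Y_2)$ satisfies this bound at $s=1$, because $r\ge b$. At $s=c$ the average equals $\frac c2(a+r)+(\frac12+c)b$. This is enough, because $cr\ge a$ and $\frac12(1+c)>\frac32-c$.

\emph{Case 2: some level in $[0,f]$ is free.} Put $a_0=\min\{a,b\}$, $r_0=\sqrt{a_0^2+b^2}$ and $\gamma=\sqrt2-1$. Let $E_1$ and $E_2$ be the measures of the non-free levels in $(0,ca_0)$ and in $(ca_0,f)$. By (d), $D\ge u+E_1+E_2$. We claim that
\begin{align}
f'+u+\gamma E_1&\ge cr_0,\label{eq:first}\\
(1-\gamma)E_1+E_2+p&\ge f+cb,\qquad p\ge\min\{b,\,c(a_0+b)\}.\label{eq:second}
\end{align}

For \eqref{eq:first}, consider $\varphi(x)=x+b\sqrt{c^2-x^2/a_0^2}$ on $[0,ca_0]$. By (a) and (c), every free $x$ in this interval has $\varphi(x)\le f'$. The function $\varphi$ is concave with maximum $cr_0$. It equals $cb$ at $0$ and at $x^*=2ca_0^2b/r_0^2$. We know that $f'+u\ge cb$. So if $f'+u<cr_0$, we can write $f'+u=cr_0-\rho\,c(r_0-b)$ with $0<\rho\le1$. By concavity the set $\{\varphi>f'+u\}$ has measure at least $\rho x^*$, and it contains no free level. Thus $E_1\ge\rho x^*$. Since $r_0\le\sqrt2\,b$, we have
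$$
\frac{c(r_0-b)}{x^*}=\frac{r_0^2}{2b(r_0+b)}\le\gamma ,
$$
and \eqref{eq:first} follows.

For \eqref{eq:second}, let $g$ be the largest free level in $[0,f]$. If $g\ge ca_0$, then $E_2\ge f-g$, and (c) gives $p\ge g+cb$. Both inequalities follow. Otherwise $g=sa_0$ with $s<c$. Then $E_1\ge(c-s)a_0$ and $E_2=f-ca_0$. By (c) and the concavity of $\sqrt{1-s^2}$ on $[0,c]$,
$$
p\ge sa_0+b\sqrt{1-s^2}\ge sa_0+cb+\gamma b(c-s).
$$
The first inequality in \eqref{eq:second} follows from $b\ge a_0$. The second follows because the last expression is linear in $s$, with values $b$ at $s=0$ and $c(a_0+b)$ at $s=c$.

Adding \eqref{eq:first} and the first inequality in \eqref{eq:second}, we obtain $Y\ge c(r+r_0)$.

If $a\ge b$, this gives $Y\ge\frac12(a+b)+b\ge(1-c)a+(1+c)b$.

If $a<b$, then $Y\ge\sqrt2\,r$, and $w'\ge p+r$ by (b). So \eqref{eq:goal} follows from
$$
(\sqrt2+\tfrac14)\,r\ge(\tfrac32-c)a+(1+c)b-\tfrac14p .
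$$
Insert either of the two lower bounds for $p$ from \eqref{eq:second}. The right side becomes the scalar product of $(a,b)$ with $(\frac32-c,\frac34+c)$ or with $(\frac32-\frac54c,1+\frac34c)$. Both vectors have squared length less than $2.76$, whereas $(\sqrt2+\frac14)^2>2.769$. Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection*{Averaging over the neurons}

We group the neurons into blocks whose laps nearly coincide. Put $B=\lfloor\sqrt m\rfloor$ and $M=\lfloor m/B\rfloor-1$. For an offset $i_0\in\{1,\dots,B\}$ put $i_j=i_0+jB$, where $0\le j\le M$. Since $u_n\le D_n$, the sum of $u_1,\dots,u_{(N+1)m}$ is at most $2H$. We can therefore choose $i_0$ so that
\begin{equation}\label{eq:offset}
\sum_{j=0}^M\sum_{k=0}^Nu_{i_j+km}\le\frac{2H}B=o(K).
\end{equation}
For $1\le j\le M$, \emph{block $j$} consists of the $B-1$ neurons strictly between $i_{j-1}$ and $i_j$. Define $S_j$ by
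$$
2(B-1)S_j=\max_{0\le k\le N+1}\big(h_{i_j+km}-h_{i_{j-1}+km}\big).
$$
By \eqref{eq:levels} and \eqref{eq:offset}, $\sum_j2(B-1)S_j\le K+o(K)$.

For all neurons of block $j$ we use the intervals
$$
J_{j,k}=[t_{i_j+(k-1)m},\ t_{i_{j-1}+km}],\qquad1\le k\le N+1 .
$$
Each of them is a lap of neuron $i_{j-1}$ with an initial piece removed. The removed pieces, taken over all $j$ and $k$, do not overlap and lie in $[0,H]$. Discard the blocks whose removed pieces have total length greater than $H/\sqrt M=o(K)$. There are at most $\sqrt M$ such blocks. The remaining blocks contain $(1-o(1))m$ neurons, and all means below are taken over them. By \eqref{eq:lap}, their intervals satisfy $|J_{j,k}|\ge(1-o(1))K$.

From now on we measure levels, the numbers $S_j$ and $\sigma_{j,k}$, and the counts $D_n$ in units of $d=K/(2m)$. For large $m$ we then have
\begin{equation}\label{eq:units}
\operatorname*{mean}_jS_j\le1+o(1),\qquad
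\sigma_{j,k}^2=\frac{(1+\eps)|J_{j,k}|}{\Gamma K}\ge\sigma_*^2,\qquad\text{where }\sigma_*=\Gamma^{-1/2}.
\end{equation}

By Lemma \ref{lem:levels}, the intervals $(\alpha_k(1),\beta_k(1))$ of the neurons in block $j$ are disjoint. They lie between the levels $h_{i_{j-1}+km}$ and $h_{i_j+km}$. Hence the mean of $w_k$ over the block is at most $2S_j$. In particular $\sigma_{j,k}\le S_j$.

Average Lemma \ref{lem:step} over the block. Its last term contributes at least $-\frac12(S_j-\sigma_{j,k})$. Then average over $1\le k\le N$, so that the terms $v_k$ telescope. The mean $\bar D_j$ of $D_{i+km}$ over the block and over these $k$ satisfies
\begin{equation}\label{eq:block}
\bar D_j\ge\frac LN\sum_{k=1}^N\sigma_{j,k}-\Big(\frac52+\frac6N\Big)S_j,\qquad L=\frac52+\sqrt2 .
\end{equation}

We now compare this with the elapsed time. Write
$$
t_{i_0+(N+1)m}-t_{i_0+m}=\vartheta NK .
$$
By \eqref{eq:lap}, $1-o(1)\le\vartheta\le80$. This time interval contains $\vartheta NK+o(K)$ inputs. By \eqref{eq:levels} and \eqref{eq:offset}, $W$ gains $NK-o(K)$ on it, in the original units. So it contains $\frac12(\vartheta-1)NK+o(K)$ inhibitory inputs. These include all the inputs counted in \eqref{eq:block}. Therefore the mean of $\bar D_j$ is at most $\vartheta-1+o(1)$. If $\bar\sigma$ denotes the mean of $\sigma_{j,k}$ over $j$ and $1\le k\le N$, we obtain
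\begin{equation}\label{eq:time}
\vartheta\ge L\bar\sigma-\frac32-\frac6N-o(1).
\end{equation}

It remains to bound $\bar\sigma$ from below. Let $V=\min_j\frac1N\sum_{k=1}^N\sigma_{j,k}^2$. The first $N$ laps of neuron $i_{j-1}$ together last at least $\vartheta NK-80K$. So \eqref{eq:units} and $\sigma_{j,k}\le S_j$ give
\begin{equation}\label{eq:V}
\Gamma V\ge(1+\eps)\Big(\vartheta-\frac{80}N\Big)-o(1),\qquad\sigma_*^2\le V\le1+o(1).
\end{equation}
The inequality $(S_j-\sigma_{j,k})(\sigma_{j,k}-\sigma_*)\ge0$ can be written as
$$
\sigma_{j,k}\ge\sigma_*+\frac{\sigma_{j,k}^2-\sigma_*^2}{S_j+\sigma_*}.
$$
Average this over $k$. Then average over $j$, using the convexity of $S\mapsto1/(S+\sigma_*)$. This gives
$$
\bar\sigma\ge\sigma_*+\frac{V-\sigma_*^2}{1+\sigma_*}-o(1)=1-\frac{1-V}{1+\sigma_*}-o(1).
$$
Now $L-\frac32=\Gamma$ and $L/(1+\sigma_*)<2.39<\Gamma$. Since $V\le1+o(1)$, the estimates \eqref{eq:time} and \eqref{eq:V} yield
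$$
\vartheta\ge\Gamma-\Gamma(1-V)-\frac6N-o(1)\ge(1+\eps)\vartheta-\frac{166}N-o(1).
$$
As $N\ge200/\eps$ and $\vartheta\ge1-o(1)$, this is impossible for large $m$. The contradiction proves Proposition \ref{prop:overlap}, and with it Theorem \ref{thm:main}(ii).\hfill$\square$

\end{document}
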